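\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{\bf Sharp support estimates for stick-breaking processes\\ with exchangeable length variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stick-breaking priors with exchangeable length variables are known to have full support under a mild sufficient condition. We determine how much mass they are guaranteed to put near every distribution. On $[0,1]^d$, and on similar compact spaces, we compute up to constants the negative logarithm of the smallest prior probability of a Wasserstein ball of radius $\eps$. The formula involves only the weights and holds for every exchangeable sequence. For Beta length variables driven by a species sampling process with $\kappa$ components, the order is $\eps^{-d}$ times the $\kappa$-fold iterated logarithm of $1/\eps$. Dirichlet and Pitman--Yor driven models reach the order $\eps^{-d}$, which no prior can improve, whereas their Dirichlet and Geometric limits both lose a logarithm. On any Polish space we also give necessary and sufficient conditions for full support of the prior and of its finite dimensional marginals.
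\end{abstract}

\section{Introduction}

A Bayesian non-parametric prior is expected to put mass near every distribution that might have generated the data. This requirement goes back to \citet{F73}, and its weakest form is full support in the weak topology. Rates of posterior contraction depend on more, namely on the amount of mass that small neighbourhoods receive \citep{GvdV17}. Two priors with full support may differ widely in this respect.

Many priors in use are laws of species sampling processes \citep{P06},
\begin{equation}\label{eq:ssp}
\bmu=\sum_{j\ge1}\bw_j\delta_{\bxi_j}+\Big(1-\sum_{j\ge1}\bw_j\Big)\mu_0 ,
\end{equation}
where the atoms $\bxi_j$ are i.i.d.\ from a diffuse base measure $\mu_0$ on a Polish space $S$, independently of the weights. The latter are commonly specified through $[0,1]$-valued length variables,
\begin{equation}\label{eq:sb}
\bw_j=\bv_j\br_{j-1},\qquad \br_j=\prod_{i\le j}(1-\bv_i),\qquad \br_0=1 .
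\end{equation}
Independent $\Be(1,\theta)$ length variables give the Dirichlet process \citep{S94}, and identical ones give the Geometric process \citep{FMW10}. \citet{GM20} introduced the exchangeable stick-breaking processes (ESBs), for which $(\bv_i)_{i\ge1}$ is any exchangeable sequence. Their Theorem~3.1 characterizes when the weights add up to one, and shows that an ESB has full support if the support of $\bv_1$ contains an interval $(0,\eps)$.

Related results on the support are also qualitative. \citet{BO14} characterized full support for species sampling processes through the size of the weights, and \citet{GLMP26} gave sufficient conditions for Markov length variables. The closest quantitative result we know of concerns the Dirichlet process. By Lemma~5 of \citet{N13}, on $[0,1]^d$ it gives mass at least $\exp\{-C\eps^{-d}\log(1/\eps)\}$ to every Wasserstein ball of radius $\eps$. That argument uses the finite dimensional Dirichlet densities, which have no counterpart for a general ESB.

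Here we replace the support theorem of \citet{GM20} by a two-sided estimate of the least mass of such a ball, valid for every exchangeable sequence of length variables. The estimate shows that the logarithm in Nguyen's bound cannot be removed for the Dirichlet process, and that the Geometric process suffers the same loss. The Dirichlet driven ESBs, which interpolate between these two, do not. They give mass at least $\exp\{-C\eps^{-d}\}$ to every ball, and this is the best that any prior can do.

The paper is organized as follows. Section~\ref{sec:prel} defines the quantity under study. Section~\ref{sec:gen} contains the results for general ESBs, the main one being Theorem~\ref{theo:main}. In Section~\ref{sec:ssp} we obtain explicit rates when a species sampling process drives the length variables, and Section~\ref{sec:ex} treats particular models. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

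By de Finetti's theorem the length variables of an ESB are i.i.d.\ given a directing random measure $\bnu$. We put $\nu_0=\Esp[\bnu]$ and write $\Prob_\nu$ for the law of the model given $\bnu=\nu$. If $\nu\ne\delta_0$, then $\br_j\to0$ and $\sum_j\bw_j=1$, $\Prob_\nu$-almost surely. If $\nu=\delta_0$, all weights vanish and $\bmu=\mu_0$. Throughout, the support of $\mu_0$ is $S$. Full support means that the law of $\bmu$ charges every non-empty weakly open subset of the space $\mathcal P(S)$ of probability measures on $S$.

For quantitative statements we need some geometry. Let $(S,\varrho)$ be a compact metric space of diameter at most one, with closed balls $B(x,r)$. On the circle $\T=\mathbb R/\mathbb Z$ we denote arc distance by $|x-y|$ and Lebesgue measure by $|A|$. We will use the following condition.
\begin{itemize}
\item[(R)] There are real numbers $d,L\ge1$ and a surjection $h:\T\to S$ with $\varrho(h(x),h(y))\le L|x-y|^{1/d}$, such that the image $\ell$ of Lebesgue measure under $h$ satisfies $\ell\le L\mu_0$ and $\ell(B(x,r))\le Lr^d$ for all $x\in S$ and $r>0$.
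\end{itemize}
The main example is $S=[0,1]^d$ with the maximum metric and any base measure whose density is bounded away from zero. There one takes for $h$ the Hilbert curve, run forwards and then backwards, and $\ell$ is Lebesgue measure.

The Wasserstein distance $\Was(P,Q)$ is the least value of $\Esp[\varrho(X,Y)]$ over all couplings of $X\sim P$ and $Y\sim Q$. It is jointly convex, bounded by one, and metrizes weak convergence. We define the \emph{support exponent} of a random probability measure $\bmu$ by
\[
\Psi(\eps)=-\log\inf_{P\in\mathcal P(S)}\Prob[\Was(\bmu,P)\le\eps]\in[0,\infty].
\]
Since $\mathcal P(S)$ is compact, full support is equivalent to $\Psi(\eps)<\infty$ for all $\eps>0$. A standard packing argument limits how small $\Psi$ can be.

\begin{lem}\label{lem:entropy}
Under \emph{(R)} there is $c>0$ such that $\Psi(\eps)\ge c\,\eps^{-d}$ for all small $\eps$ and every random probability measure on $S$.
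\end{lem}

We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$ as $\eps\to0$, and we say that a prior has \emph{optimal support} if $\Psi(\eps)\asymp\eps^{-d}$. The $k$-fold iterate of the logarithm is $\log^{(k)}$, with $\log^{(0)}x=x$.

\section{The support of exchangeable stick-breaking processes}\label{sec:gen}

We begin with the qualitative question, for which (R) is not needed. The answer depends on the single number
\[
v_*=\inf\{x\in(0,1]:\nu_0((0,x])>0\},\qquad \inf\emptyset=1 .
\]

\begin{theo}\label{theo:qual}
Let $\bmu$ be an ESB on a Polish space.
\begin{itemize}
\item[i)] $\bmu$ has full support if and only if $v_*=0$.
\item[ii)] Let $B_1,\dots,B_k$, with $k\ge2$, be a Borel partition of $S$ into sets of positive $\mu_0$-measure. The support of $(\bmu(B_1),\dots,\bmu(B_k))$ is the whole simplex if and only if $v_*\le1/k$.
\end{itemize}
\end{theo}

Part (i) is a short step from the work of \citet{BO14}. For constant length variables, part (ii) is the known threshold at which a self-similar simplex has no holes \citep{BMS04}.

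Thus full support does not see the dependence among the length variables. The support exponent does. To describe it, call a finite set $J\subset\mathbb N$ an \emph{$\eta$-cover} if $\sum_{j\in J}\bw_j\ge1-\eta$, and for $\eta>0$ let
\begin{equation}\label{eq:N}
\bN_\eta=\begin{cases}\inf\{\#J: J\text{ is an $\eta$-cover}\}&\text{if }\sum_{j\ge1}\bw_j^{1+1/d}\le\eta,\\ \infty&\text{otherwise,}\end{cases}
\end{equation}
where now $\inf\emptyset=\infty$. So $\bN_\eta$ is finite only if the weights are fine enough to resolve the scale $\eta$, and it then counts the atoms whose location matters. It is non-increasing in $\eta$ and vanishes for $\eta\ge1$. H\"older's inequality gives
\begin{equation}\label{eq:Nlow}
\bN_\eta\ge(1-\eta)^{d+1}\eta^{-d},\qquad 0<\eta<1 .
\end{equation}
With the convention $s^{-\infty}=0$, set
\[
\Gamma(\eps)=-\log\inf_{s\ge2}\Esp\big[s^{-\bN_{s\eps}}\big].
\]

\begin{theo}\label{theo:main}
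Assume \emph{(R)}. There are constants $C,\eps_0>0$, depending only on $d$ and $L$, such that for every ESB and every $0<\eps\le\eps_0$,
\[
\tfrac12\,\Gamma(C\eps)\le\Psi(\eps)\le C\,\Gamma(\eps/C).
\]
\end{theo}

Nothing is assumed about $\bnu$, and the centres $P$ in the definition of $\Psi$ may be discrete or singular. The parameter $s$ has a simple meaning. To approximate within $\eps$ a distribution spread over a ball of radius about $1/s$, the weights must resolve the scale $s\eps$, and each relevant atom must fall near that ball, at the price of a power of $s$. This gives the first inequality. The second says that no other centre is substantially harder to approximate, and this is where exchangeability is used.

In applications it is usually enough to take $s=2$, that is, to study
\[
\Lambda(\eta)=-\log\Esp\big[2^{-\bN_\eta}\big].
\]

\begin{cor}\label{cor:rate}
Assume \emph{(R)} and let $\bmu$ be an ESB.
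\begin{itemize}
\item[i)] There are $C>0$ and $P^*\in\mathcal P(S)$, depending neither on $\eps$ nor on the length variables, such that $\Psi(\eps)\ge-\log\Prob[\Was(\bmu,P^*)\le\eps]\ge\frac12\Lambda(C\eps)$.
\item[ii)] Let $g(\eps)=\eps^{-d}l(1/\eps)$, where $l\ge1$ is non-decreasing and $l(2x)/l(x)$ is bounded. Then $\Psi=O(g)$ if and only if $\Lambda=O(g)$. In particular, $\bmu$ has optimal support if and only if $\Lambda(\eps)=O(\eps^{-d})$.
\end{itemize}
\end{cor}

A first consequence is that dependence is necessary for optimality.

\begin{cor}\label{cor:iid}
Assume \emph{(R)}. If the length variables are i.i.d., whatever their distribution, then $\eps^d\Psi(\eps)\to\infty$ as $\eps\to0$.
\end{cor}

\section{Rates for length variables driven by a species sampling process}\label{sec:ssp}

Suppose now that $\bnu$ is itself a species sampling process with a Beta base measure,
\begin{equation}\label{eq:nu}
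\bnu=\sum_{i\ge1}\bp_i\delta_{\bv_i^*}+\bp_0\nu_0,\qquad \nu_0=\Be(a,b).
\end{equation}
Here $a,b>0$, $\sum_{i\ge0}\bp_i=1$, and the $\bv_i^*$ are i.i.d.\ from $\nu_0$, independently of $(\bp_i)_{i\ge0}$. All the resulting ESBs have full support. Let $\kappa\in\{1,2,\dots,\infty\}$ be the essential supremum of $\#\{i\ge0:\bp_i>0\}$. This is the largest number of components that $\bnu$ can have, with the diffuse part counted as one.

\begin{theo}\label{theo:ssp}
Assume \emph{(R)} and let $\bmu$ be an ESB driven by \eqref{eq:nu}.
\begin{itemize}
\item[i)] If $\kappa<\infty$, then $\Psi(\eps)\asymp\eps^{-d}\log^{(\kappa)}(1/\eps)$.
\item[ii)] If $\kappa=\infty$, then $\Psi(\eps)=O\big(\eps^{-d}\log^{(k)}(1/\eps)\big)$ for every $k\ge1$.
\item[iii)] If $\sum_{i\ge1}2^{-i}\log(1/\bp_i)<\infty$ with positive probability, then $\Psi(\eps)\asymp\eps^{-d}$.
\end{itemize}
\end{theo}

The reason for these rates is the following. An efficient weight sequence has about $\eps^{-d}$ terms of size about $\eps^d$, so its length variables must grow as the stick shrinks. Independent length variables can do this, but each one must be small on its own, which costs $\log(1/\eps)$ per atom. Identical length variables pay only once to be small, but they cannot grow, and $\eps^{-d}\log(1/\eps)$ atoms are then needed to use up the stick. Each further component of $\bnu$ allows one change of size and replaces the excess factor by its logarithm.

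\section{Examples}\label{sec:ex}

In this section (R) is in force.

\subsection{Dirichlet driven processes and their limits}

A Dirichlet driven stick-breaking process (DSB) is an ESB for which $\bnu$ is a Dirichlet process with total mass $\beta\in(0,\infty)$ and base measure $\Be(1,\theta)$. \citet{GM20} showed that it converges to a Dirichlet process as $\beta\to\infty$ and to a Geometric process as $\beta\to0$.

\begin{cor}\label{cor:DSB}
Every DSB has $\Psi(\eps)\asymp\eps^{-d}$. The same holds if $\bnu$ is any Pitman--Yor process with parameters $\alpha\in[0,1)$ and $\beta>-\alpha$ and a Beta base measure. In contrast, every Dirichlet process, and every Geometric process with a Beta length variable, has $\Psi(\eps)\asymp\eps^{-d}\log(1/\eps)$.
\end{cor}

So every interior member of the family is better than both of its end points. By Corollary~\ref{cor:rate}(i), the loss at the end points already occurs at one fixed centre.

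\subsection{Other directing measures}

If $\bnu$ in \eqref{eq:nu} has $k$ atoms and a non-zero diffuse part, a model suggested in Section~5.2 of \citet{GM20}, the rate is $\eps^{-d}\log^{(k+1)}(1/\eps)$. A popular ESB outside \eqref{eq:nu} is the Dirichlet process with random total mass \citep{EW95}, for which $\bnu=\Be(1,\bm\theta)$. Randomizing the total mass helps, but no hyperprior makes the support optimal.

\begin{cor}\label{cor:MDP}
For a Dirichlet process with random total mass $\bm\theta\in(0,\infty)$, there is $c>0$ such that $\Psi(\eps)\ge c\,\eps^{-d}\log\log(1/\eps)$ for small $\eps$. If $\bm\theta$ has a Gamma distribution, then $\Psi(\eps)\asymp\eps^{-d}\log\log(1/\eps)$.
\end{cor}

\section{Final comments}

The rates of Sections~\ref{sec:ssp} and~\ref{sec:ex} remain valid for the Wasserstein distance $\Was_q$ of any order $1\le q\le d$. The lower bounds on $\Psi$ carry over because $\Was_q\ge\Was$. For the upper bounds, lift the model to $\T$ as in Step~1 of Appendix~\ref{sec:upper}, and apply the results there with the metric $|x-y|^{q/d}$ and the radius $(\eps/L)^q$. That space satisfies (R) with exponent $d/q$.

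We have not identified leading constants. We also do not know whether the second inequality in Theorem~\ref{theo:main} extends to the Markov length variables of \citet{GLMP26}.

\appendix

\section{Placing atoms with given weights}\label{sec:place}

Approximation by equally weighted atoms at the rate $n^{-1/d}$ is known \citep[see][]{C18}. We need arbitrary weights, and a lower bound on the probability that random atoms achieve the approximation.

\begin{lem}\label{lem:place}
Let $S=\T$, $\varrho(x,y)=|x-y|^{1/d}$, and suppose $\mu_0(A)\ge|A|/L$ for all Borel sets $A$. Let $Q$ have a Lebesgue density $g$ with $\int g^2\le K$, and let $0<\eta<1$. On the event $\{\bN_\eta<\infty\}$,
\[
\Prob\big[\Was(\bmu,Q)\le73\eta\,\big|\,(\bw_j)_{j\ge1}\big]\ge(4eLK)^{-2\bN_\eta}.
\]
\end{lem}

\begin{proof}
Note that $K\ge1$. As $\Was\le1$, we may assume $\eta\le1/8$. Fix the weights and an $\eta$-cover with $n=\bN_\eta$ elements. Normalize its weights to have sum one, call them $a_1\ge\dots\ge a_n$, and relabel the atoms accordingly. Then $\hat\bmu=\sum_{j\le n}a_j\delta_{\bxi_j}$ satisfies $\Was(\bmu,\hat\bmu)\le\eta$, and $\sum_ja_j^{1+1/d}\le\eta(1-\eta)^{-2}\le2\eta$.

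Let $M=\lfloor(8\eta)^{-d}\rfloor\ge1$, so that $M^{-1/d}\le16\eta$. By H\"older's inequality, any $M$ or fewer of the $a_j$ have sum at most $(M(2\eta)^d)^{1/(d+1)}\le1/2$. In particular $n>M$. Put $R=\lceil n/M\rceil$, and append zero weights, with independent atoms from $\mu_0$, to obtain $RM<2n$ terms. Split the indices into $R$ consecutive groups of size $M$, with total weights $A_1,\dots,A_R$, and set $A_{R+1}=0$. A weight in group $q$ is at least $A_{q+1}/M$, and it is at most $A_{q-1}/M$ if $q\ge2$.

Consider the $(M!)^R$ maps $\phi:\{1,\dots,RM\}\to\{1,\dots,M\}$ that are bijective on each group. For such a map let $b_i=\sum_{\phi(j)=i}a_j$, and let $j(i)$ be the index in the first group that is sent to $i$. Since $A_1\le1/2$,
\begin{equation}\label{eq:bins}
\frac1{2M}\le b_i\le a_{j(i)}+\frac1M,\qquad \sum_ib_i^{1+1/d}\le2\big(2\eta+M^{-1/d}\big)\le36\eta .
\end{equation}
Let $F(x)=Q([0,x])$ modulo one, a continuous monotone map of $\T$ that sends $Q$ to Lebesgue measure. For $o\in\T$ put
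\[
I_i=I_i(\phi,o)=F^{-1}\big(o+[b_1+\dots+b_{i-1},\,b_1+\dots+b_i)\big).
\]
These arcs partition $\T$, and $Q(I_i)=b_i$. By Fubini's theorem $\int|I_i(\phi,o)|\,do=b_i$. Hence Jensen's inequality and \eqref{eq:bins} give $\int\sum_ib_i|I_i|^{1/d}\,do\le36\eta$ for each $\phi$. Averaging over $\phi$ and using Markov's inequality, we can fix $o$ such that at least half of the maps $\phi$ satisfy $\sum_ib_i|I_i|^{1/d}\le72\eta$.

For each such map let $E_\phi$ be the event that $\bxi_j\in I_{\phi(j)}(\phi,o)$ for all $j\le RM$. On $E_\phi$ the measures $\hat\bmu$ and $Q$ give the same mass to every $I_i$, so $\Was(\hat\bmu,Q)\le72\eta$. These events are disjoint, because on $E_\phi$ the value $\phi(j)$ is the rank within its group of $F(\bxi_j)-o$, regarded as a point of $[0,1)$.

Finally, $b_i^2\le|I_i|\int_{I_i}g^2$ by the Cauchy--Schwarz inequality, and $\prod_i\int_{I_i}g^2\le(K/M)^M$ by the inequality of arithmetic and geometric means. With \eqref{eq:bins} this gives $\prod_i|I_i|\ge(4KM)^{-M}$, so $E_\phi$ has probability at least $(4LKM)^{-RM}$. As $M!\ge(M/e)^M$, the union of these events has probability at least $\frac12(4eLK)^{-RM}\ge(4eLK)^{-2n}$.
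\end{proof}

\section{Estimates for the length variables}\label{sec:length}

Fix $0<\eta<1$. For $t\ge4$ write
\[
y_t=t^{d+1}(2\eta)^d,\qquad \sigma_t=\inf\{j:\br_j\le1/t\}.
\]
We call $t\ge4$ \emph{admissible} if $t\eta\le1/48$ and $y_t\le1/2$.

\begin{lem}\label{lem:early}
Let $t$ be admissible, and suppose that $\bN_\eta\le m<\infty$. Let $J$ be an $\eta$-cover with $\#J\le m$. Then $\sigma_t<\infty$ and
\begin{equation}\label{eq:early}
\sum_{j\le\sigma_t,\;j\notin J}\bv_j\le t\eta,\qquad \prod_{j\le\sigma_t,\;\bv_j\le y_t}(1-\bv_j)\le t^{-1/2}.
\end{equation}
Moreover, at least $1/(8y_t)$ indices $j\le\sigma_t$ satisfy $(\log t)/(16m)<\bv_j\le y_t$.
\end{lem}

\begin{proof}
We have $\lim_j\br_j\le\eta<1/t$, so $\sigma_t$ is finite. For $j\le\sigma_t$ we have $\bv_j\le t\bw_j$. This gives the first inequality, and also
\[
\sum_{j\le\sigma_t,\;\bv_j>y_t}\bv_j\le y_t^{-1/d}\,t^{1+1/d}\sum_j\bw_j^{1+1/d}\le\frac12 .
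\]
The product of $1-\bv_j$ over these indices is therefore at least $1/2$. The product over the other $j\le\sigma_t$ is then at most $2/t\le t^{-1/2}$.

Since $-\log(1-v)\le2v$ on $[0,1/2]$, the $\bv_j\le y_t$ with $j\le\sigma_t$ have sum at least $\frac14\log t$. Those with $j\notin J$ contribute at most $1/48\le\frac1{16}\log t$. Those with $j\in J$ and $\bv_j\le(\log t)/(16m)$ contribute at most $\frac1{16}\log t$. The others have sum at least $1/8$, and each is at most $y_t$.
\end{proof}

The next lemma turns information on the whole weight sequence into an inequality for a single length variable.

\begin{lem}\label{lem:step}
Let $s\ge4$ and $m\ge1$, suppose that $\Prob_\nu[\bN_\eta\le m]\ge s^{-m}$, and put $\lambda=ms^2/\eta$. For every admissible $t\ge s$ and every real $k\ge1$,
\[
\int_{[0,1/\lambda]}(1-\lambda v)\,\nu(dv)+t^{4-k}\int_{(1/\lambda,\,y_t]}(1-v)^{-8km}\,\nu(dv)\ge1 .
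\]
\end{lem}

\begin{proof}
Let $z=t\eta/m$ and $u(v)=\min\{1,v/z\}$. Define $\varphi(v)=t^{-u(v)}(1-v)^{-8m}$ for $v\le y_t$, and $\varphi(v)=t^{-u(v)}$ for $v>y_t$. On $\{\bN_\eta\le m\}$, \eqref{eq:early} gives $\sum_{j\le\sigma_t}u(\bv_j)\le2m$ and hence
\[
\prod_{j\le\sigma_t}\varphi(\bv_j)\ge t^{-2m}t^{4m}=t^{2m}.
\]
If $\int\varphi\,d\nu\le1$, the products $\prod_{j\le n}\varphi(\bv_j)$ would form a non-negative supermartingale under $\Prob_\nu$. The maximal inequality would then give $\Prob_\nu[\bN_\eta\le m]\le t^{-2m}<s^{-m}$. So $\int\varphi\,d\nu>1$, and $\int\varphi^k\,d\nu\ge1$ by Jensen's inequality.

For $v\le\min\{z,y_t\}$ we have $\log\varphi(v)\le-u(v)(\log t-16t\eta)\le-u(v)$. The bound $\log\varphi\le-u$ also holds for $v>y_t$. Thus $\varphi^k\le e^{-u}\le1-u/2$ outside $(z,y_t]$, while $u=1$ on $(z,y_t]$. It follows that
\[
t^{-k}\int_{(z,y_t]}(1-v)^{-8km}\,\nu(dv)\ge\frac12\int u\,d\nu .
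\]
Since $1\le\lambda z=ts^2\le t^3$, we have $z\ge1/\lambda$ and $\min\{1,\lambda v\}\le t^3u(v)$. Multiplying the last display by $t^4\ge2t^3$, we see that the second term in the statement is at least $\int\min\{1,\lambda v\}\,\nu(dv)$. This is one minus the first term.
\end{proof}

Our upper bounds on $\Lambda$ all come from the following construction.

\begin{lem}\label{lem:schedule}
Let $M=\eta^{-d}$ and $0=u_0<u_1<\dots<u_k$, with $u_{k-1}\le\log M\le u_k$. Put
\[
I_i=\Big[\frac{e^{u_{i-1}}}{2M},\frac{e^{u_{i-1}}}{M}\Big],\qquad n_i=\big\lceil2Me^{-u_{i-1}}(u_i-u_{i-1})\big\rceil,\qquad 1\le i\le k.
\]
Then $e^{-\Lambda(\eta)}\ge\Esp\big[\prod_{i\le k}(\bnu(I_i)/2)^{n_i}\big]$.
\end{lem}

\begin{proof}
Given $\bnu$, with probability $\prod_i\bnu(I_i)^{n_i}$ the first $n_1$ length variables lie in $I_1$, the next $n_2$ in $I_2$, and so on. In that case, by induction, the stick remaining after block $i$ is at most $e^{-u_i}$. Hence all weights, including those after the last block, are at most $1/M$, and $\sum_j\bw_j^{1+1/d}\le\eta$. The $k$ blocks carry mass at least $1-1/M\ge1-\eta$. Therefore $\bN_\eta\le\sum_in_i$.
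\end{proof}

We use two choices of the $u_i$, for large $M$.
\begin{itemize}
\item The \emph{linear schedule} has $u_i=i$ and $k=\lceil\log M\rceil$. Then $n_i\le3Me^{1-i}$.
\item The \emph{tower schedule} has $k$ fixed, $u_k=\log M$, and $u_{i-1}=2\log u_i$ for $2\le i\le k$. Then $n_1=O(M\log^{(k)}M)$, and $n_i\le3M/u_i$ for $i\ge2$.
\end{itemize}

\section{Proofs of the main results}

Below, $c$ and $C$ are positive constants that may change from line to line. In the proof of Theorem~\ref{theo:main} they depend only on $d$ and $L$, and so does the meaning of ``small $\eps$''. Afterwards they may also depend on the model.

\subsection{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
Take a maximal set of points at mutual distances greater than $16\eps$. The balls of radius $16\eps$ around them cover $S$, so there are at least $L^{-1}(16\eps)^{-d}$ points. Form $n\ge c\eps^{-d}$ disjoint pairs $(x_{i,0},x_{i,1})$. For $n\ge8$, the Varshamov--Gilbert bound \citep[Lemma~2.9]{T09} provides at least $2^{n/8}$ words $\omega\in\{0,1\}^n$ at mutual Hamming distances at least $n/8$. The measures $n^{-1}\sum_i\delta_{x_{i,\omega_i}}$ are at mutual distances greater than $2\eps$. Their $\eps$-balls are disjoint, so one of them has probability at most $2^{-n/8}$.
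\end{proof}

\subsection{Proof of Theorem \ref{theo:qual}}

\begin{proof}
The first non-zero length variable is itself a weight. So, almost surely, either $\bmu=\mu_0$ or $\bmu$ has an atom of mass at least $v_*$.

(ii) If $v_*>1/k$, consider the probability vectors with all entries below $v_*$, other than $(\mu_0(B_i))_{i\le k}$. They form a non-empty relatively open set of probability zero.

Conversely, let $v_*\le1/k$, and fix a probability vector $(p_i)_{i\le k}$ and $0<\delta<1/2$. Choose $x>0$ such that $I=[x,1/k+\delta]$ has $\nu_0(I)>0$, and $n$ such that $(1-x)^n\le\delta$. As in \citet{GM20}, Jensen's inequality shows that $\bv_1,\dots,\bv_n\in I$ with probability $\Esp[\bnu(I)^n]\ge\nu_0(I)^n>0$. On this event, assign $\bw_1,\dots,\bw_n$ in turn to a cell of largest deficit, the deficit of $B_i$ being $p_i$ minus the weight already assigned to it.

Before step $j$ the deficits add up to $\br_{j-1}$, so the largest is at least $\br_{j-1}/k\ge\bw_j-\delta$. Thus no deficit ever falls below $-\delta$. The final deficits add up to $\br_n\le\delta$, so their absolute values add up to at most $(2k+1)\delta$. Given the weights, the first $n$ atoms fall in their assigned cells with probability at least $\min_i\mu_0(B_i)^n$, and then $\sum_i|\bmu(B_i)-p_i|\le(2k+2)\delta$.

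(i) Let $v_*=0$ and let $P$ have finite support. Take arbitrarily small disjoint balls around its atoms. As $\mu_0$ is diffuse, they and the complement of their union form a partition to which (ii) applies. Hence $P$ is in the support of the law of $\bmu$. Such measures are dense, so $\bmu$ has full support.

If $v_*>0$, take $k>2/v_*$ disjoint non-empty open sets $G_1,\dots,G_k$. The measures $Q\ne\mu_0$ with $Q(G_i)>1/k-1/k^2$ for all $i$ form a non-empty weakly open set. All their atoms have mass less than $1-(k-1)^2/k^2<v_*$, so this set has probability zero.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}: the first inequality}

\begin{proof}
Fix $s\ge2$, and put $r=1/(4eLs)$ and $\eta=4L^2\eps/r=16eL^3s\eps$. By Fubini's theorem,
\[
\int\mu_0(B(x,2r))\,\ell(dx)=\int\ell(B(z,2r))\,\mu_0(dz)\le L(2r)^d\le\frac1{2es}.
\]
Choose $x$ such that $B=B(x,2r)$ has $\mu_0(B)\le1/(2es)$, and let $P_s$ be $\ell$ conditioned on $B(x,r)$. We will show that
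\begin{equation}\label{eq:lower}
\Prob[\Was(\bmu,P_s)\le\eps]\le\Esp\big[s^{-\bN_\eta/2}\big]\le\Esp\big[s^{-\bN_\eta}\big]^{1/2}.
\end{equation}
Taking the infimum over $s$ then gives $\Psi(\eps)\ge\frac12\Gamma(16eL^3\eps)$. The second inequality in \eqref{eq:lower} is Jensen's, and the first is trivial for $\eta\ge1$. So let $\eta<1$.

The H\"older property of $h$ gives $\ell(B(x,r))\ge(r/L)^d$, so $P_s(B(z,u))\le L^{d+1}(u/r)^d$ for all $z$ and $u$. We use the usual volume argument of quantization theory \citep[e.g.][]{K12}. The ball of radius $r\bw_j^{1/d}/(2L^2)$ around $\bxi_j$ has $P_s$-mass at most $\bw_j/2$. In any coupling, at least half the mass of this atom must therefore move farther than that radius. Also, all the mass of $\bmu$ outside $B$ must move at least $r$. Hence $\Was(\bmu,P_s)\le\eps$ implies
\begin{equation}\label{eq:nec}
\sum_j\bw_j^{1+1/d}\le\eta,\qquad \bmu(S\setminus B)\le\eps/r\le\eta/2 .
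\end{equation}
The second condition excludes $\bmu=\mu_0$.

Now fix weights that add up to one and satisfy the first condition in \eqref{eq:nec}. Then $n=\bN_\eta$ is finite and positive. Let $w>0$ be the $n$th largest weight. By minimality of $n$, the weights other than the $n-1$ largest have sum greater than $\eta$. So the numbers $u_j=\min\{1,\bw_j/w\}$ have a finite sum $U\ge\max\{n,\eta/w\}$. The second condition in \eqref{eq:nec} forces
\[
X:=\sum_ju_j\mathbf 1\{\bxi_j\in B\}\ge U-\frac{\eta}{2w}\ge\frac U2 .
\]
Since $(es)^u\le1+esu$ for $u\in[0,1]$, the conditional mean of $(es)^X$ is at most $\exp\{es\mu_0(B)U\}\le e^{U/2}$. By Markov's inequality, $X\ge U/2$ has conditional probability at most $s^{-U/2}\le s^{-n/2}$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}: the second inequality}\label{sec:upper}

\begin{proof}
It suffices to show that $\Prob[\Was(\bmu,P)\le C\eps]\ge e^{-C\Gamma(\eps)}$ for all $P$ and all small $\eps$. We may assume $\Gamma:=\Gamma(\eps)<\infty$, and $\Gamma\ge1$ by \eqref{eq:Nlow}. The plan is to use an initial segment of the atoms to remove the peaks of $P$, and to apply Lemma~\ref{lem:place} to what is left.

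\medskip\noindent\emph{Step 1: reduction to the circle.}
Every finite measure on $S$ is the image under $h$ of a measure on $\T$. Indeed, one can push it forward by the Borel map that sends a point to its least preimage in $[0,1)$. Lifting $P$ and $\mu_0-\ell/L$ in this way, we obtain probability measures $\tilde P$ and $\tilde\mu_0$ on $\T$, with images $P$ and $\mu_0$, such that $\tilde\mu_0(A)\ge|A|/L$ for all $A$. The ESB with the same length variables and base measure $\tilde\mu_0$ is mapped by $h$ to a copy of $\bmu$. If $\T$ carries the metric $|x-y|^{1/d}$, then $h$ increases Wasserstein distances by a factor of at most $L$. We may therefore work in the setting of Lemma~\ref{lem:place}.

\medskip\noindent\emph{Step 2: choice of $s$ and of the directing measure.}
Let $p=4d$. Divide $\T$ into $n=\lceil\eps^{-d}\rceil$ equal arcs, called cells, each of diameter at most $\eps$. Let $P_0$ give each cell the same mass as $P$, spread uniformly. Then $\Was(P,P_0)\le\eps$, and the density $f_0$ of $P_0$ is at most $n$. Let $s$ be the least number in $[4,\infty)$ such that $s\int\min\{f_0,s^p\}\ge1$. For small $\eps$ the number $n^{1/p}$ qualifies, and by continuity equality holds unless $s=4$. Hence
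\begin{equation}\label{eq:s}
s\le n^{1/p}\le2\eps^{-1/4},\qquad \frac1s\le\int\min\{f_0,s^p\}\le\frac4s .
\end{equation}
Put $\eta=s\eps$. If $t\ge s$ and $2t^p\le n$, then
\begin{equation}\label{eq:adm}
t\eta\le4\eps^{1/2},\qquad ny_t\le2^{d+1}t^{2d+1}\le t^p\le n/2 .
\end{equation}
For small $\eps$, therefore, $\eta<1$ and every such $t$ is admissible.

Let $m=3\Gamma/\log s$, so that $s^{-m}=e^{-3\Gamma}$. Then
\[
\Prob[\bN_\eta\le m]\ge\Esp\big[s^{-\bN_\eta}\big]-s^{-m}\ge e^{-\Gamma}-e^{-3\Gamma}\ge2s^{-m}.
\]
As $\bN_\eta\ge1$, this implies $m\ge1$. It also implies that, with probability at least $s^{-m}$, $\bnu$ takes a value $\nu$ for which
\begin{equation}\label{eq:goodnu}
\Prob_\nu[\bN_\eta\le m]\ge s^{-m}.
\end{equation}
Fix such a $\nu$, necessarily different from $\delta_0$. Under $\Prob_\nu$ the pairs $(\bv_j,\bxi_j)$ are i.i.d. Set
\[
k=3p+4+\log L,\qquad H=8k+1,\qquad \lambda=ms^2/\eta=ms/\eps .
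\]

\medskip\noindent\emph{Step 3: removing the peaks.}
We construct functions $f_j$, constant on cells, and numbers $D_j$, starting from $f_0$ and $D_0=0$. At time $j$ we stop with \emph{overflow} if $D_j>H\eps$. Otherwise we look for $t\in\{s,2s,4s,\dots\}$ such that
\begin{equation}\label{eq:peak}
|\{f_j\ge2t^p\}|\ge t^{-3p}.
\end{equation}
If there is none, we stop with \emph{success}. If there is one, we take the least such $t$ and inspect the next pair.
\begin{itemize}
\item[a)] If $\bv_{j+1}\le1/\lambda$, set $f_{j+1}=f_j$ and $D_{j+1}=D_j+\bv_{j+1}$.
\item[b)] If $1/\lambda<\bv_{j+1}\le y_t$ and $f_j(\bxi_{j+1})\ge2t^p$, set $D_{j+1}=D_j$, and obtain $f_{j+1}$ by subtracting $n\bw_{j+1}$ from $f_j$ on the cell containing $\bxi_{j+1}$.
\item[c)] In all other cases, stop at time $j+1$ with \emph{failure}.
\end{itemize}
Since $f_j\le f_0\le n$, condition \eqref{eq:peak} implies $2t^p\le n$, so \eqref{eq:adm} applies. A step of type (b) thus leaves a value of at least $t^p\ge s^p$ on the cell concerned. As long as there has been no failure, we consequently have
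\begin{equation}\label{eq:inv}
\min\{f_0,s^p\}\le f_j\le f_0,\qquad \int f_j=\br_j+\sum_{i\le j\text{ of type (a)}}\bw_i,\qquad D_j\le(H+1)\eps .
\end{equation}
The sum in \eqref{eq:inv} is at most $D_j$. By \eqref{eq:s} we get $\br_j\ge1/s-(H+1)\eps\ge1/(2s)$ for small $\eps$. Since $\br_j\to0$ almost surely, the procedure ends at a finite stopping time $\tau$.

Let $Z_j=\br_j^{-8km}e^{-\lambda D_j}$, set to zero at failure and kept constant after $\tau$. Then $Z_0=1$ and $0\le Z_j\le(2s)^{8km}$. A step of type (a) multiplies $Z_j$ by at least $1-\lambda\bv_{j+1}$, and a step of type (b) multiplies it by $(1-\bv_{j+1})^{-8km}$. The requirement on $\bxi_{j+1}$ in (b) has conditional probability at least $t^{-3p}/L\ge t^{4-k}$. So, by Lemma~\ref{lem:step}, $(Z_j)$ is a bounded submartingale, and $\Esp_\nu[Z_\tau]\ge1$. At overflow, $Z_\tau\le(2s)^{8km}e^{-Hms}\le e^{-ms}\le1/2$, because $\log(2s)\le s$. We conclude that
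\begin{equation}\label{eq:success}
\Prob_\nu[\text{success}]\ge\tfrac12(2s)^{-8km}.
\end{equation}

\medskip\noindent\emph{Step 4: the remaining stick.}
On success let $f=f_\tau$ and $t_i=2^is$. Since \eqref{eq:peak} fails for every $t_i$,
\[
\int_{\{f\ge2s^p\}}f\le\int_{\{f\ge2s^p\}}f^2\le\sum_{i\ge0}\big(2t_{i+1}^p\big)^2t_i^{-3p}\le Cs^{-p}.
\]
Outside $\{f\ge2s^p\}$ we have $f\le2\min\{f_0,s^p\}$. By \eqref{eq:s} and \eqref{eq:inv}, it follows that $1/s\le\int f\le C/s$, that $\br_\tau\le C/s$, and that $\int f^2\le Cs^p$. So the probability measure $Q$ with density $g=f/\int f$ has $\int g^2\le Cs^{p+2}$.

Let $U_j$ be the uniform distribution on the cell containing $\bxi_j$, and let $\bmu'$ be the stick-breaking process built from $(\bv_{\tau+j},\bxi_{\tau+j})_{j\ge1}$. With sums taken over the steps $j\le\tau$ of the indicated type,
\[
\bmu=\sum_{\text{(b)}}\bw_j\delta_{\bxi_j}+\sum_{\text{(a)}}\bw_j\delta_{\bxi_j}+\br_\tau\bmu',\qquad
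P_0=\sum_{\text{(b)}}\bw_jU_j+\sum_{\text{(a)}}\bw_jQ+\br_\tau Q .
\]
By convexity, $\Was(\bmu,P_0)\le\eps+H\eps+(C/s)\Was(\bmu',Q)$.

Under $\Prob_\nu$, the process $\bmu'$ has the law of $\bmu$ and is independent of the history up to $\tau$, which determines $Q$. By \eqref{eq:goodnu} and Lemma~\ref{lem:place}, the event $\Was(\bmu',Q)\le73s\eps$ has conditional probability at least $s^{-m}(Cs^{p+2})^{-2m}$. On this event $\Was(\bmu,P)\le C\eps$. Combining this with \eqref{eq:success} and with the probability that $\bnu$ satisfies \eqref{eq:goodnu}, we obtain
\[
\Prob[\Was(\bmu,P)\le C\eps]\ge s^{-m}\cdot\tfrac12(2s)^{-8km}\cdot s^{-m}\big(Cs^{p+2}\big)^{-2m}\ge s^{-C'm}=e^{-3C'\Gamma},
\]
where $C'$ depends only on $d$ and $L$, because $s\ge4$ and $m\ge1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
Part (i) is \eqref{eq:lower} with $s=2$ and $P^*=P_2$. It gives the ``only if'' half of (ii). Conversely, suppose that $\Lambda\le Cg$ near zero. As $\Lambda$ is non-increasing and vanishes on $[1,\infty)$, this holds everywhere after enlarging $C$. For $s\ge2$, Jensen's inequality gives $\Esp[s^{-\bN_\eta}]\ge\Esp[2^{-\bN_\eta}]^{\log s/\log2}$. Hence
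\[
\Gamma(\eps)\le\sup_{s\ge2}\frac{\log s}{\log2}\,\Lambda(s\eps)\le Cg(\eps)\sup_{s\ge2}s^{-d}\log s ,
\]
and Theorem~\ref{theo:main} gives $\Psi=O(g)$. The last assertion follows from Lemma~\ref{lem:entropy}.
\end{proof}

By Corollary~\ref{cor:rate}, the remaining proofs only require estimates of $\Lambda(\eta)$. In all of them $M=\eta^{-d}$ is large. We will use that $\sum_{j<\sigma_t}\bv_j\le\log t$, which follows from the definition of $\sigma_t$.

\subsection{Proof of Corollary \ref{cor:iid}}

\begin{proof}
If $\nu_0=\delta_0$, then $\Lambda(\eta)=\infty$. Otherwise, deleting the zero length variables leaves $\bN_\eta$ unchanged, so we may assume $\nu_0(\{0\})=0$. By Lemma~\ref{lem:early} with $t=4$,
\begin{equation}\label{eq:sigma4}
\bN_\eta<\infty\quad\Longrightarrow\quad\sigma_4-1\ge n:=\lceil1/(8y_4)\rceil-1\ge cM .
\end{equation}
Thus $e^{-\Lambda(\eta)}\le\Prob[\bv_1+\dots+\bv_n\le\log4]\le\big(4\int e^{-nv}\nu_0(dv)\big)^n$. The integral tends to zero, so $\Lambda(\eta)/M\to\infty$.
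\end{proof}

\subsection{Proof of Theorem \ref{theo:ssp}}

\begin{proof}
The Beta distribution satisfies $\nu_0([x/2,x])\ge cx^a$ for $0<x\le1$, and $\int e^{-zv}\nu_0(dv)\le Cz^{-a}$ for $z>0$. In particular, every interval in Lemma~\ref{lem:schedule} has $\nu_0(I_i)\ge cM^{-a}$.

\medskip\noindent\emph{Part (iii).}
Use the linear schedule. For some finite $A$, the event $\{\sum_{i\ge1}2^{-i}\log(2/\bp_i)\le A\}$ has positive probability. Independently, $\bv_i^*\in I_i$ for all $i\le k$ with probability at least $\exp\{-C(\log M)^2\}$. On both events $\bnu(I_i)\ge\bp_i$, and
\[
\sum_{i\le k}n_i\log\frac2{\bnu(I_i)}\le3eM\sum_{i\ge1}e^{-i}\log\frac2{\bp_i}\le3eAM .
\]
Hence $\Lambda(\eta)=O(M)$.

\medskip\noindent\emph{Part (ii) and the upper bound in (i).}
Let $k\le\kappa$ be finite. There are $\delta>0$ and $k$ distinct deterministic indices $i\ge0$ such that, with positive probability, all the corresponding $\bp_i$ exceed $\delta$. We work on this event. If $k=1$ and the index is $0$, use the linear schedule. Then $\bnu(I_i)\ge c\delta M^{-a}$ for all $i$, so $\Lambda(\eta)=O(M\log M)$.

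In all other cases use the tower schedule with $k$ blocks. Match the indices with the blocks, giving the last block to the index $0$ if it is present. With probability at least $(cM^{-a})^k$, the atom of each chosen positive index lies in the interval of its block, and that interval then has $\bnu$-mass at least $\delta$. These blocks contribute $O(M\log^{(k)}M)$ to $\sum_in_i\log(2/\bnu(I_i))$. If the index $0$ is present, then $k\ge2$ and its block contributes $O(n_k\log M)=O(M)$. So $\Lambda(\eta)=O(M\log^{(k)}M)$.

\medskip\noindent\emph{The lower bound in (i).}
Let $m=\delta M\log^{(\kappa)}M$, where now $1/\delta=2(d+1)2^{d+4}4^{d+1}$. Since $e^{-\Lambda(\eta)}\le\Prob[\bN_\eta\le m]+2^{-m}$, it suffices to show that $\Prob[\bN_\eta\le m]\le e^{-cm}$. Define $t_1=4$ and
\begin{equation}\label{eq:tower}
\log t_{i+1}=16my_{t_i}=2^{d+4}\frac mM\,t_i^{d+1},\qquad 1\le i\le\kappa .
\end{equation}
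For large $M$ this sequence is increasing. We claim that
\[
t_{i+1}^{d+1}\le\big(\log^{(\kappa-i)}M\big)^{1/2},\qquad 1\le i\le\kappa .
\]
For $i=1$ equality holds by the choice of $\delta$. For $2\le i\le\kappa$, put $X=\log^{(\kappa+1-i)}M$. Then $m/M\le\log X$, and $t_i^{d+1}\le X^{1/2}$ by induction. So $(d+1)\log t_{i+1}\le CX^{1/2}\log X\le X/2$, which proves the claim.

In particular $t_{\kappa+1}^{d+1}\le M^{1/2}$, so $t_1,\dots,t_{\kappa+1}$ are admissible. By \eqref{eq:tower}, the intervals
\[
V_i=\Big(\frac{\log t_i}{16m},\,y_{t_i}\Big],\qquad 1\le i\le\kappa+1,
\]
are disjoint. On $\{\bN_\eta\le m\}$, Lemma~\ref{lem:early} shows that $\bv_j\in V_i$ for at least $1/(8y_{t_i})$ indices $j\le\sigma_{t_i}$.

Generate the length variables as follows. Given $(\bp_i)_{i\ge0}$, draw i.i.d.\ labels with these probabilities. A label $i\ge1$ produces the value $\bv_i^*$. The label $0$ produces the next unused term of an independent sequence $\zeta_1,\zeta_2,\dots$, i.i.d.\ from $\nu_0$.

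If $\bp_0=0$, the length variables take at most $\kappa$ values. They cannot meet $\kappa+1$ disjoint intervals, so $\bN_\eta>m$. If $\bp_0>0$, then $\bnu$ has at most $\kappa-1$ atoms, and one of $V_1,\dots,V_\kappa$ contains none of them. Write $t=t_\kappa$. On $\{\bN_\eta\le m\}$ the label $0$ then occurs at least $1/(8y_t)$ times up to $\sigma_t$. With $n=\lceil1/(8y_t)\rceil-1$, this implies $\zeta_1+\dots+\zeta_n\le\log t\le\log M$.

Note that $n\ge c/y_t\ge cM^{1/2}$. Taking $z=n/\log M$, we obtain
\[
\Prob[\bN_\eta\le m]\le e^{z\log M}\big(Cz^{-a}\big)^n\le e^{-cn\log M}.
\]
Finally $\log M\ge\log t_{\kappa+1}=16my_t$, so $n\log M\ge cm$, as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:DSB}}

\begin{proof}
Dirichlet and Geometric processes correspond to $\bp_0=1$ and $\bp_1=1$ in \eqref{eq:nu}, so both have $\kappa=1$. The weights of a Pitman--Yor process can be written as $\bp_i=\mathbf b_i\prod_{l<i}(1-\mathbf b_l)$, with independent $\mathbf b_l\sim\Be(1-\alpha,\beta+l\alpha)$ \citep{P06}. The case $\alpha=0$ gives the DSB. With $\psi$ the digamma function,
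\begin{align*}
\Esp[-\log\mathbf b_i]&=\psi(1-\alpha+\beta+i\alpha)-\psi(1-\alpha)=O(i),\\
\Esp[-\log(1-\mathbf b_l)]&=\psi(1-\alpha+\beta+l\alpha)-\psi(\beta+l\alpha)=O(1).
\end{align*}
Hence $\Esp[\log(1/\bp_i)]=O(i)$, and the series in Theorem~\ref{theo:ssp}(iii) converges almost surely.
\end{proof}

\subsection{Proof of Corollary \ref{cor:MDP}}

\begin{proof}
Condition on $\bm\theta=\theta$, and suppose first that $\theta\le M/\sqrt{\log M}$. The variables $-\log(1-\bv_j)$ are i.i.d.\ exponential with rate $\theta$, so $\sigma_4-1$ is Poisson with mean $\theta\log4$. With $n$ as in \eqref{eq:sigma4},
\[
\Esp\big[2^{-\bN_\eta}\mid\bm\theta=\theta\big]\le\Big(\frac{e\theta\log4}{n}\Big)^n\le e^{-cM\log\log M}.
\]
Suppose next that $\theta>M/\sqrt{\log M}$, and take a set $B$ with $\mu_0(B)=1/2$. If all the atoms of an $\eta$-cover avoid $B$, then $\bmu(B)\le\eta$. So, given the weights, this inequality has probability at least $2^{-\bN_\eta}$. Given $\theta$, $\bmu(B)$ is distributed as $G_1/(G_1+G_2)$, with independent Gamma variables of shape $\theta/2$ and scale one. Taking $z=(1-2\eta)/(2\eta(1-\eta))$,
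\[
\Esp\big[2^{-\bN_\eta}\mid\bm\theta=\theta\big]\le\Esp\big[e^{z(\eta G_2-(1-\eta)G_1)}\big]=\big(4\eta(1-\eta)\big)^{\theta/2}\le e^{-cM\sqrt{\log M}}.
\]
Both bounds are uniform in $\theta$, so $\Lambda(\eta)\ge cM\log\log M$.

If $\bm\theta$ has a Gamma distribution, it lies in $[M/\log M,\,2M/\log M]$ with probability at least $e^{-CM}$. Use the linear schedule and write $x=e^{i-1}/M\le1$. Integrating the $\Be(1,\bm\theta)$ density over $[x/2,3x/4]$ gives, on this event,
\[
\bnu(I_i)\ge\frac{x\bm\theta}4\,e^{-2x\bm\theta}\ge\frac1{4\log M}\exp\Big\{-\frac{4e^{i-1}}{\log M}\Big\}.
\]
Therefore $\sum_{i\le k}n_i\log(2/\bnu(I_i))\le CM\log\log M+12Mk/\log M$, with $k=\lceil\log M\rceil$. Lemma~\ref{lem:schedule} yields $\Lambda(\eta)=O(M\log\log M)$.
\end{proof}

\end{document}
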